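\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{indentfirst}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\agr}{\operatorname{agr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Residual-Code Bound for List Decoding:\\
Full-Length Reed--Solomon Codes over Large Fields\\
Are Optimal for Fixed Dimension and List Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\centering\section*{Abstract}}
A code is $(\tau,L)$-list-decodable if no word is within distance $\tau$ of $L+1$ codewords.
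We introduce residual codes for list decoding and use them to prove a Griesmer-type bound for arbitrary codes, linear or not.
The bound determines the optimal decoding radius in a range where the Singleton-type bound is not tight.
Fix $k,L\ge2$, and let $q$ be large.
If the length $n$ exceeds a constant multiple of $q^{1-1/((k-1)(L-1))}$, then every $(\tau,L)$-list-decodable $q$-ary code of size $q^k$ satisfies
\[
\tau<\frac{Ln}{L+1}-\frac{L(k-1)}{2}.
\]
Every MDS code of this size reaches all such radii, by the Johnson bound.
Hence Reed--Solomon codes of these lengths are optimal among all codes.
We prove the same optimality for Griesmer codes of length $O(q)$ whose distance is not just above a multiple of $q$.
At a fixed rate $R$, we show that arbitrarily long codes within $\eps$ of the Singleton-type bound need $\ln q=\Omega_R(\sqrt{\eps^{-1}\ln\eps^{-1}})$, uniformly over all $L\ge2$.

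\medskip
\noindent{\large\bf Keywords:~}list decoding, Griesmer bound, residual codes, Johnson bound, Reed--Solomon codes

\medskip
\noindent{\bf Mathematics Subject Classification}: 94B05, 94B65.

\section{Introduction}
A basic task of coding theory is to find the best codes of a given length and size.
For unique decoding, two classical answers are known.
Reed--Solomon codes attain the Singleton bound when the length is at most $q+1$.
Many longer codes attain the Griesmer bound \cite{Griesmer1960}
\[
n\ge\sum_{i=0}^{k-1}\ceil{\frac d{q^i}},
\]
which holds for every $q$-ary linear $[n,k,d]$ code.
This paper concerns the same task for list decoding \cite{Elias1957}.
Given $q$, $n$, the size of the code and the list size $L$, we ask for the largest possible decoding radius $\tau$.

It is convenient to measure the radius by the \emph{excess}
\[
E=Ln-(L+1)\tau .
\]
A smaller excess means a larger radius.
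The Singleton-type bound \cite{ShangguanTamo2023,Roth2022,GST2024} says that a $(\tau,L)$-list-decodable code with $E\ge1$ satisfies
\begin{equation}\label{eq:singleton}
|C|\le Lq^{\,n-\tau-\lfloor\tau/L\rfloor}=Lq^{\lceil E/L\rceil}.
\end{equation}
So a code of size $q^k$ needs an excess of about $Lk$.
Generic Reed--Solomon codes over very large fields achieve every $E\ge Lk$ \cite{BGM2023}.
Randomly punctured Reed--Solomon codes come close to this over smaller fields \cite{GuoZhang2023,AGL2024b}.
In the other direction, the Johnson bound \cite{Johnson1962} shows that every MDS code of size $q^k$ achieves every
\begin{equation}\label{eq:johnson}
E>\binom{L+1}{2}(k-1).
\end{equation}
The two estimates differ by a factor of about $(L+1)/2$.
The Johnson bound is known to be tight, or nearly so, for particular codes \cite{JustesenHoholdt2001,GuruswamiShparlinski2003}.
Large lists are also known to occur for full-length Reed--Solomon codes of constant rate; see \cite{AGG2026}.
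Such examples do not exclude better codes with the same parameters.

Several results show that the alphabet size restricts list decoding.
Brakensiek, Dhar, and Gopi \cite{BDG2022} proved that linear MDS codes of constant rate need exponentially large fields to attain the Singleton-type bound with $L=2$.
Alrabiah, Guruswami, and Li \cite{AGL2024a} extended this to arbitrary codes and to every fixed $L\ge2$.
They showed that a gap of $\eps$ to the bound requires $q\ge2^{\Omega_{L,R}(1/\eps)}$.
For general codes, their constant is exponentially small in $L$.
For fixed $q$ and unbounded length, there are also Plotkin-type bounds; see \cite{RYZ2022}.

The starting point of this paper is the work of Liu and Qin \cite{LiuQin2026}.
They asked for a list-decoding version of the Griesmer bound, and for optimal codes that miss the Singleton-type bound.
For linear codes and $L<q$, they proved $d\ge\tau+\lfloor\tau/L\rfloor+1$ and inserted this into the classical Griesmer bound.
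They also gave $[q+3,2,q+1]$ codes, with $q$ a power of $3$, that attain the resulting bound for $L=2$.
For $n\le q$, however, their bound reduces to the Singleton-type bound.
Thus it leaves the whole gap between \eqref{eq:singleton} and \eqref{eq:johnson} open at the lengths of Reed--Solomon codes.
Which of the two estimates is correct there?

We show that, for fixed $k$ and $L$ and for $n$ close to $q$, the answer is the Johnson bound.
Our approach carries over the method of the Griesmer bound, which is induction through residual codes.
We choose a codeword and a block of coordinates.
We keep the codewords that agree with it in enough positions of the block, and we delete the block.
The list size drops by one, and the new code is still large.
One such step, followed by \eqref{eq:singleton}, refines the pigeonhole argument of \cite{BDG2022,AGL2024a}.
The new points are that the step needs no assumption on the distance, and that it can be iterated.
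The iteration resembles the nested-neighborhood argument of Ramsey theory \cite{ErdosSzekeres1935}.

The main results are as follows.

\begin{enumerate}
\item We prove a Griesmer-type bound for all $(\tau,L)$-list-decodable codes with $1\le E\le n-\tau$.
With $a=\min\{1,\log_q((n-\tau)/E)\}$, it states that
\[
|C|\le\binom{L+1}{2}q^{1+E/G_L(a)},
\qquad
G_L(a)=\sum_{i=0}^{L-1}(L-i)a^i .
\]
Here $G_L(0)=L$ is the coefficient in the Singleton-type bound, and $G_L(1)=\binom{L+1}2$ is the coefficient in the Johnson bound.
Both endpoint values are best possible.
For fixed $0<a<1$, the coefficient $G_L(a)$ is best possible up to a factor $1+O_a(1/L)$.

\item We find exactly optimal codes.
Fix $k,L\ge2$, let $q$ be large, and let $n$ exceed an explicit constant multiple of $q^{1-1/((k-1)(L-1))}$.
Then \eqref{eq:johnson} is necessary for every code of size $q^k$.
Thus every MDS code in this range is optimal, and no choice of evaluation points takes a Reed--Solomon code beyond \eqref{eq:johnson}.
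The same optimality holds for Griesmer codes with $(t-1+\eta)q\le d\le tq$, for any fixed integer $t\ge1$ and fixed $\eta>0$.

\item We prove a bound on the alphabet size that does not depend on the list size.
Suppose that arbitrarily long codes of rate $R$ are within a small gap $\eps$ of the Singleton-type bound for some $L\ge2$.
Then
\[
\ln q\ge\frac{R(1-R)}{72}\sqrt{\frac{\ln(1/\eps)}{\eps}} .
\]
No linearity, distance or average-radius assumption is made.
In this generality, the bounds of \cite{AGL2024a} give only a power of $1/\eps$ as a lower bound on $q$ valid for all $L$.
Our result is a partial answer to \cite[Question~5.1]{AGL2024a}, which asks for $\ln q=\Omega_R(1/\eps)$.
\end{enumerate}

Section~2 defines residual codes and proves the first and third results.
Section~3 proves the optimality statements.
Section~4 lists what remains open.

\section{A Griesmer-type bound for arbitrary list-decodable codes}
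Throughout, $\Sigma$ is an alphabet of size $q\ge2$, and
\[
\lambda=\binom{L+1}{2}.
\]
For a set $P$ of coordinates, $\agr_P(x,y)$ is the number of $i\in P$ with $x_i=y_i$.

Deleting coordinates may make two codewords equal.
For this reason, the upper bounds in this section are proved for finite families of words, with repetitions allowed.
Members of a family are always counted with multiplicity.

\begin{definition}[List decodability~\cite{Elias1957}]
Let $0\le\tau\le n$ and $L\ge1$ be integers.
A family $C$ of words in $\Sigma^n$ is $(\tau,L)$-list-decodable if no word of $\Sigma^n$ agrees with each of $L+1$ members of $C$ in at least $n-\tau$ positions.
\end{definition}

To the parameters $n,\tau,L$ we attach the integers
\[
A=n-\tau,
\qquad
E=(L+1)A-n,
\qquad
\sigma=\ceil{\frac EL}=A-\floor{\frac\tau L}.
\]
They are the required agreement, the excess, and the exponent in \eqref{eq:singleton}.
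The first lemma is the usual argument of splitting the free coordinates among the codewords.

\begin{lemma}\label{lem:complete}
Let $C$ be $(\tau,L)$-list-decodable, and let $c_0,\dots,c_L$ be $L+1$ members of $C$.
Let $P\subseteq[n]$ satisfy $|P|\le A$, and let $y\in\Sigma^P$.
Then
\[
\sum_{i=0}^L\agr_P(c_i,y)-|P|<E .
\]
In particular, the following hold.
\begin{enumerate}
\item[(i)] If $E\le0$, then $|C|\le L$.
\item[(ii)] If $1\le E\le A$ and $|C|>L$, then any two members of $C$ agree in fewer than $E$ positions.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that the inequality fails.
Put $b_i=A-\agr_P(c_i,y)$.
Then $b_i\ge0$ and
\[
\sum_{i=0}^L b_i\le(L+1)A-E-|P|=n-|P|.
\]
Choose disjoint sets of sizes $b_0,\dots,b_L$ outside $P$.
Extend $y$ by copying $c_i$ on the $i$-th set, and arbitrarily elsewhere.
The resulting word agrees with every $c_i$ in at least $A$ positions.
This is a contradiction.

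For (i), take $P=\emptyset$.
For (ii), suppose that $c_0$ and $c_1$ agree on a set $P$ of size $E$, and take $y=c_0|_P$.
\end{proof}

\begin{definition}[Residual code]
Fix a set $B\subseteq[n]$ of size $A$, a member $c$ of $C$, and an integer $0\le h\le A$.
Take all other members $c'$ of $C$ with $\agr_B(c,c')\ge h$, and delete their coordinates in $B$.
The resulting family, of length $\tau$, is a residual code of $C$ of order $h$.
\end{definition}

The next theorem is the basis of our bounds.

\begin{theorem}\label{thm:residual}
Let $C$ be nonempty and $(\tau,L)$-list-decodable, with $E\ge1$.
Let $0\le h\le A$.
\begin{enumerate}
\item[(i)] Suppose that $L\ge2$ and $A-h\le\tau$.
Then every residual code of order $h$ is list-decodable with list size $L-1$, required agreement $A-h$, and excess $E-Lh$.
\item[(ii)] Some residual code $C'$ of order $h$ satisfies
\begin{equation}\label{eq:residual}
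|C|\le q^h\left(L+\frac{\binom{\sigma-1}{h}}{\binom Ah}\,|C'|\right).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that a word on $[n]\setminus B$ agrees with each of $L$ members of the residual code in at least $A-h$ positions.
Extend this word by copying $c$ on $B$.
The extension agrees with $c$, and with each of the $L$ corresponding members of $C$, in at least $A$ positions.
This is impossible.
The excess of the residual code is $L(A-h)-\tau=E-Lh$.

(ii) Fix any set $B$ of size $A$.
Let $T\subseteq B$ have size $h$.
By the Cauchy--Schwarz inequality, at least $|C|^2/q^h$ ordered pairs of members of $C$ agree on $T$.
Here a member may be paired with itself.
Summing over $T$ gives
\[
\sum_{c\in C}\sum_{c'\in C}\binom{\agr_B(c,c')}{h}\ge\binom Ah\frac{|C|^2}{q^h}.
\]
Hence some member $c$ satisfies
\begin{equation}\label{eq:pivot}
\sum_{c'\in C}\binom{\agr_B(c,c')}{h}\ge\binom Ah\frac{|C|}{q^h}.
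\end{equation}
Let $C'$ be the residual code defined by $B$, $c$ and $h$.

We claim that at most $L$ members $c'$, including $c$, satisfy $\agr_B(c,c')\ge\sigma$.
Suppose that there are $L$ such members besides $c$.
Assign to them disjoint sets of $\lfloor\tau/L\rfloor$ coordinates outside $B$.
Let $y$ copy $c$ on $B$ and copy each of these members on its own set.
Then $y$ agrees with each of the $L+1$ members in at least $\sigma+\lfloor\tau/L\rfloor=A$ positions.
This contradiction proves the claim.

Each member covered by the claim contributes at most $\binom Ah$ to the left side of \eqref{eq:pivot}.
Each remaining member contributes at most $\binom{\sigma-1}h$.
It contributes zero unless it gives a member of $C'$.
Therefore
\[
\binom Ah\frac{|C|}{q^h}\le L\binom Ah+\binom{\sigma-1}{h}|C'|,
\]
which is \eqref{eq:residual}.
\end{proof}

\begin{remark}
For $h=\sigma$, the second term in \eqref{eq:residual} vanishes.
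This case is exactly the Singleton-type bound \eqref{eq:singleton}, now for families.
\end{remark}

We now iterate Theorem~\ref{thm:residual}.
This gives the main bound of the paper.

\begin{theorem}\label{thm:main}
Let $C$ be $(\tau,L)$-list-decodable, with $1\le E\le A$.
Let $\theta\ge qE/A$ be real.
Let $h_1,\dots,h_L$ be nonnegative integers such that
\[
Lh_1+(L-1)h_2+\dots+h_L\ge E .
\]
Then
\[
|C|\le\sum_{j=1}^{L}(L-j+1)\,q^{h_j}\,\theta^{\,h_1+\dots+h_{j-1}} .
\]
\end{theorem}

\begin{proof}
We may assume that $C$ is nonempty.
We use induction on $L$.
If $Lh_1\ge E$, then $h_1\ge\sigma$, and \eqref{eq:singleton} gives $|C|\le Lq^{h_1}$.
This covers the case $L=1$.

Now assume $Lh_1<E$, so that $L\ge2$.
Put
\[
A'=A-h_1,\qquad E'=E-Lh_1 .
\]
Then $1\le E'\le A'$.
Also $\tau=LA'-E'\ge A'$.
Since $E\le LA$, we have $E'/A'\le E/A$, and hence $\theta\ge qE'/A'$.

Let $C'$ be the residual code of order $h_1$ given by Theorem~\ref{thm:residual}(ii).
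Since $\sigma-1\le E\le A$,
\[
q^{h_1}\frac{\binom{\sigma-1}{h_1}}{\binom A{h_1}}\le\left(\frac{qE}{A}\right)^{h_1}\le\theta^{h_1}.
\]
Thus
\[
|C|\le Lq^{h_1}+\theta^{h_1}|C'|.
\]
By Theorem~\ref{thm:residual}(i), the family $C'$ is list-decodable with list size $L-1$, agreement $A'$ and excess $E'$.
Moreover, $(L-1)h_2+\dots+h_L\ge E'$.
The induction hypothesis gives
\[
|C'|\le\sum_{j=2}^{L}(L-j+1)\,q^{h_j}\,\theta^{\,h_2+\dots+h_{j-1}} .
\]
Substituting this proves the theorem.
\end{proof}

Choosing the orders $h_j$ close to a geometric progression gives a closed form.

\begin{corollary}\label{cor:closed}
Let $C$ be $(\tau,L)$-list-decodable, with $1\le E\le A$.
Put
\[
a=\min\{1,\log_q(A/E)\},
\qquad
G_L(a)=L+(L-1)a+\dots+a^{L-1}.
\]
Then
\[
|C|\le\lambda\,q^{1+E/G_L(a)}.
\]
Equivalently, if $|C|=\lambda q^{\kappa}$, then
\[
Ln\ge(L+1)\tau+(\kappa-1)\sum_{i=0}^{L-1}(L-i)a^i .
\]
\end{corollary}

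\begin{proof}
Put $\theta=q^{1-a}$, so that $\theta\ge qE/A$.
Put $x=E/G_L(a)$.
Define $H_0=0$ and
\[
H_j=\ceil{x(1+a+\dots+a^{j-1})},
\qquad
h_j=H_j-H_{j-1}
\qquad(1\le j\le L).
\]
The $h_j$ are nonnegative integers, and
\[
\sum_{j=1}^L(L-j+1)h_j=\sum_{j=1}^LH_j\ge xG_L(a)=E .
\]
For every $j$,
\[
q^{h_j}\theta^{H_{j-1}}=q^{H_j-aH_{j-1}}\le q^{x+1}.
\]
The result follows from Theorem~\ref{thm:main}, because $\sum_{j}(L-j+1)=\lambda$.
\end{proof}

Theorem~\ref{thm:residual} does not require $E\le A$, so it applies at every rate.
We next use it for codes of constant rate.
The first inequality below is the capacity argument of \cite[Remark~1.2]{AGL2024a}, with an explicit constant.
The second replaces the exponential loss in $L$ in \cite[Theorem~1.1]{AGL2024a} by the factor $(\ln L)/L$.

\begin{theorem}\label{thm:alphabet}
Let $0<R<1$, $0<\eps\le R(1-R)/8$, and $L\ge2$.
Put
\[
\rho=\frac{L}{L+1}(1-R-\eps).
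\]
Suppose that, for infinitely many $n$, there is a $(\lfloor\rho n\rfloor,L)$-list-decodable code in $\Sigma^n$ of size at least $q^{Rn}$.
Then
\begin{align}
\ln q&\ge\frac{R(1-R)}{4}\min\{L,1/\eps\},\label{eq:capacity}\\
\ln q&\ge\frac{R(1-R)}{36}\cdot\frac{\ln L}{L\eps}\qquad\text{if }L\le1/\eps.\label{eq:smallL}
\end{align}
Consequently, whatever the value of $L$,
\[
\ln q\ge\frac{R(1-R)}{72}\sqrt{\frac{\ln(1/\eps)}{\eps}} .
\]
\end{theorem}

\begin{proof}
Put $v=\rho/L$.
Then
\[
\frac{1-R}{2}\le\rho\le1-R,
\qquad
\frac{1-R}{2L}\le v\le\frac1L,
\qquad
\rho+v=1-R-\eps .
\]
Let $C$ be one of the given codes, let $\tau=\lfloor\rho n\rfloor$, and let $n\to\infty$.

The balls of radius $\tau$ around the codewords cover each word at most $L$ times.
The standard estimate for the volume of a ball therefore gives $\rho<1-1/q$ and
\[
\rho\ln(q-1)-\rho\ln\rho-(1-\rho)\ln(1-\rho)\le(1-R)\ln q .
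\]
Since $q-1>\rho q$, it follows that
\[
(\eps+v)\ln q\ge-(1-\rho)\ln(1-\rho)\ge\rho(1-\rho)\ge\frac{R(1-R)}2 .
\]
This proves \eqref{eq:capacity}.

Now assume $L\le1/\eps$.
Put $u=\lfloor\tau/L\rfloor$, $s=\lceil2\eps n\rceil$ and $h=\sigma-s$.
Then
\[
u=(v+o(1))n,
\qquad
\sigma=(R+\eps+o(1))n,
\qquad
A=\sigma+u .
\]
We have $\eps<R$ and $v+2\eps<\rho$.
Hence $E\ge1$, $h\ge0$ and $A-h=u+s\le\tau$ for large $n$.
Let $C'$ be the residual code given by Theorem~\ref{thm:residual}.
It has list size $L-1$ and excess $E-Lh\le Ls\le2(L-1)s$.
By \eqref{eq:singleton} and Lemma~\ref{lem:complete}(i), we get $|C'|\le Lq^{2s}$.
Also
\[
\frac{\binom{\sigma-1}{h}}{\binom Ah}
=\frac{\binom{A-h}{u+1}}{\binom A{u+1}}
\le\left(\frac{u+s}{u+\sigma}\right)^{u+1}.
\]
Thus \eqref{eq:residual} gives
\[
q^{Rn}\le Lq^{\sigma-s}+Lq^{\sigma+s}\left(\frac{u+s}{u+\sigma}\right)^{u+1}.
\]
The first term on the right is $o(q^{Rn})$.
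Taking logarithms and passing to the limit, we obtain
\[
3\eps\ln q\ge v\ln\left(1+\frac{R-\eps}{v+2\eps}\right)
\ge\frac{1-R}{2L}\ln\left(1+\frac{RL}{6}\right)
\ge\frac{R(1-R)}{12L}\ln L .
\]
The last step uses the concavity of the logarithm.
This proves \eqref{eq:smallL}.

Finally, put $L_0=\sqrt{\eps^{-1}\ln(1/\eps)}$.
Since $\eps\le1/32$, we have $4\le L_0\le1/\eps$.
If $L\ge L_0$, apply \eqref{eq:capacity}.
If $2\le L<L_0$, then
\[
\frac{\ln L}{L\eps}\ge\frac{\ln L_0}{L_0\eps}\ge\frac{\ln(1/\eps)}{2L_0\eps}=\frac{L_0}{2},
\]
and we apply \eqref{eq:smallL}.
\end{proof}

\section{Optimal list-decodable codes}
In this section, codes have no repeated words.
We write $M_q(n,\tau,L)$ for the largest size of a $(\tau,L)$-list-decodable code in $\Sigma^n$.
We call a code \emph{optimal for list size $L$} if no code with the same alphabet, length and size has a larger list-decoding radius for that list size.
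The competing code need not be linear.

We use the Johnson bound in the following standard form.

\begin{lemma}[Johnson bound]\label{lem:johnson}
Suppose that any two codewords of $C$ agree in at most $h$ positions.
If $E>\lambda h$, then $C$ is $(\tau,L)$-list-decodable.
\end{lemma}

\begin{proof}
Suppose that a word agrees with $L+1$ codewords on sets $S_0,\dots,S_L$ of size $A$.
Any two of these sets share at most $h$ elements.
Hence
\[
n\ge|S_0\cup\dots\cup S_L|\ge(L+1)A-\lambda h .
\]
This gives $E\le\lambda h$.
\end{proof}

The next theorem is a converse that holds for every sufficiently long code.

\begin{theorem}\label{thm:mds}
Let $k,L\ge2$ and $q>\lambda$ be integers, and put $m=(k-1)(L-1)$.
Assume that
\begin{equation}\label{eq:long}
n>3(L+1)\lambda(k-1)\,q^{1-1/m}.
\end{equation}
Then every $(\tau,L)$-list-decodable code in $\Sigma^n$ of size at least $q^k$ satisfies
\[
\tau\le\tau^*:=\ceil{\frac{Ln}{L+1}-\frac{L(k-1)}2}-1 .
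\]
Every MDS code of length $n$ and size $q^k$ is $(\tau^*,L)$-list-decodable, and is therefore optimal for list size $L$.
In particular, this holds for Reed--Solomon codes when $q$ is a prime power and $n\le q+1$.
\end{theorem}

\begin{proof}
Put $E_0=\lambda(k-1)$.
The inequality $\tau\le\tau^*$ is equivalent to $E>E_0$.
Two codewords of an MDS code of size $q^k$ agree in at most $k-1$ positions.
So such a code is $(\tau^*,L)$-list-decodable by Lemma~\ref{lem:johnson}.

Conversely, let $C$ be $(\tau,L)$-list-decodable with $E\le E_0$.
We show that $|C|<q^k$.
If $E\le0$, this follows from Lemma~\ref{lem:complete}(i).
Assume $E\ge1$.
By \eqref{eq:long},
\[
A>\frac n{L+1}>E_0\ge E .
\]
Apply Theorem~\ref{thm:main} with
\[
h_1=\dots=h_L=k-1,
\qquad
\theta=\max\left\{1,\frac{(L+1)E_0q}{n}\right\}.
\]
This gives $|C|\le\lambda\theta^mq^{k-1}$.
If $\theta=1$, then $\lambda\theta^m<q$ by assumption.
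Otherwise \eqref{eq:long} gives $\theta^m<q/3^m$.
Since $\lambda\le3^{L-1}\le3^m$, we again have $\lambda\theta^m<q$.
Thus $|C|<q^k$.
\end{proof}

\begin{remark}
For $(k,L)=(3,2)$ and $(k,L)=(2,3)$, we have $\lambda(k-1)=Lk$ and $m=2$.
Theorem~\ref{thm:mds} then says that the excess $E=Lk$ requires $q=\Omega(n^2)$.
For linear codes and average radius, these two cases correspond to known bounds for higher-order MDS codes; see \cite{KongMaGe2021} and \cite[Table~2]{BDG2022}.
\end{remark}

We can also fix the radius and ask for the largest code.
Here the dimension is allowed to grow.

\begin{corollary}\label{cor:size}
Let $q$ be a prime power, $n\le q+1$, and $1\le E\le A$.
Put $k=\lceil E/\lambda\rceil$.
Then
\[
q^k\le M_q(n,\tau,L)\le\lambda\left(\frac{(L+1)Eq}{n}\right)^{(L-1)k}q^k .
\]
In particular, the following hold for fixed $L$ as $q\to\infty$.
\begin{enumerate}
\item[(i)] If $n=\Omega(q)$ and $E=O(1)$, then $M_q(n,\tau,L)=\Theta(q^k)$.
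\item[(ii)] If $n=q^{1-o(1)}$ and $E=q^{o(1)}$, then $\log_qM_q(n,\tau,L)=(1+o(1))k$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $k\le n$ and $\lambda(k-1)<E$.
So a Reed--Solomon code of dimension $k$ gives the lower bound, by Lemma~\ref{lem:johnson}.
For the upper bound, apply Theorem~\ref{thm:main} with all $h_j=k$ and $\theta=(L+1)Eq/n\ge1$.
\end{proof}

Thus the true exponent in this range is $\lceil E/\lambda\rceil$.
The Singleton-type bound gives the exponent $\lceil E/L\rceil$.

We next consider lengths beyond $q+1$.
For a linear code with $k\ge2$ and $d\le q^2$, the classical Griesmer bound reads $n-d\ge k-2+\lceil d/q\rceil$.
The next theorem shows that, at lengths of order $q$, list decoding pays this amount once for each of the $\lambda$ pairs in a list.
The proof again uses nested neighborhoods, with a sharper count at each step.

\begin{theorem}\label{thm:longer}
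Fix integers $k,L\ge2$ and $t\ge1$, and fix $0<\eta\le1$.
There is a constant $K$ with the following property.
Let $q\ge K$ and $n\ge(t-1+\eta)q$.
If $C\subseteq\Sigma^n$ is $(\tau,L)$-list-decodable and $|C|\ge Kq^{k-1}$, then
\[
E>\lambda(k+t-2).
\]
\end{theorem}

\begin{proof}
Put $j=k-2$, $h=j+t$ and $E_0=\lambda h$.
All constants below depend only on $k,L,t,\eta$, and $K$ is chosen large in terms of them.
Assume, for contradiction, that $E\le E_0$.
Since $|C|>L$, Lemma~\ref{lem:complete}(i) gives $E\ge1$.
Hence $A>n/(L+1)\ge E_0$.
By Lemma~\ref{lem:complete}(ii), two distinct codewords agree in fewer than $E_0$ positions.

Put
\[
w=\ceil{(t-1+\eta/2)q},
\qquad
b=\floor{\frac{\eta q}{4L}} .
\]
Then $b\le w\le tq$ and $w+Lb\le n$.

\medskip
\noindent\emph{Claim.}
There are constants $0<\delta\le1$ and $K_1\ge1$ with the following property.
Let $D\subseteq C$ satisfy $|D|\ge K_1q^{k-1}$, and let $U\subseteq[n]$ have size $w$.
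Then there are $c\in D$ and $B\subseteq U$, with $|B|=b$, such that at least $\delta|D|$ other codewords $c'\in D$ satisfy $\agr_B(c,c')\ge h$.

\medskip
For $T\subseteq U$, let $p(T)$ be the number of pairs in $D\times D$ that agree on $T$.
Apply the Cauchy--Schwarz inequality within each class of codewords that agree on $T$.
This gives $p(T\cup\{i\})\ge p(T)/q$ for $i\in U\setminus T$.
Put
\[
S_r=\sum_{|T|=r}p(T)=\sum_{c,c'\in D}\binom{\agr_U(c,c')}{r}.
\]
Then
\[
(j+1)S_{j+1}\ge\frac{w-j}{q}S_j,
\qquad
S_j\ge\binom wj\frac{|D|^2}{q^j}.
\]
Define
\[
f(x)=(j+1)\binom x{j+1}-(t-1)\binom xj=(x-h+1)\binom xj .
\]
Since $(w-j)/q\ge t-1+\eta/4$, we obtain
\[
\sum_{c,c'\in D}f\bigl(\agr_U(c,c')\bigr)\ge\frac\eta4S_j\ge\delta_1|D|^2,
\qquad
\delta_1=\frac{(\eta/4)^{j+1}}{j!}.
\]
The pairs with $c=c'$ contribute at most $|D|(tq)^{k-1}$.
This is at most $\delta_1|D|^2/2$ if $K_1=2t^{k-1}/\delta_1$.
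Any other pair contributes at most $E_0^{k-1}$.
Its contribution is positive only if $\agr_U(c,c')\ge h$.
Hence at least $\delta_2|D|^2$ ordered pairs of distinct codewords agree in at least $h$ positions of $U$, where $\delta_2=\delta_1/(2E_0^{k-1})$.

Choose $B$ uniformly among the $b$-subsets of $U$.
A given $h$-subset of $U$ lies in $B$ with probability at least $(\eta/(8Lt))^h$.
Averaging over $B$ and then over $c$ proves the claim, with $\delta=\delta_2(\eta/(8Lt))^h$.

\medskip
Take $K\ge K_1\delta^{-L}$, and put $D_0=C$.
For $i=0,\dots,L-1$, apply the claim to $D_i$ and to a set $U$ disjoint from $B_0,\dots,B_{i-1}$.
Let $c_i$ and $B_i$ be the resulting codeword and block.
Put
\[
D_{i+1}=\{c'\in D_i\setminus\{c_i\}:\agr_{B_i}(c_i,c')\ge h\}.
\]
Then $|D_{i+1}|\ge\delta|D_i|$, so the process can be continued.
Finally choose $c_L\in D_L$.

The codewords $c_0,\dots,c_L$ are distinct.
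For $i<l$, choose an $h$-subset $T_{il}\subseteq B_i$ on which $c_i$ and $c_l$ agree.
Put $P_i=\bigcup_{l>i}T_{il}$ and $P=\bigcup_iP_i$.
The sets $P_i$ are disjoint, and $|P|\le E_0\le A$.
Let $y\in\Sigma^P$ copy $c_i$ on $P_i$.
Then
\[
\sum_{l=0}^L\agr_P(c_l,y)\ge\sum_{i=0}^{L-1}\bigl(|P_i|+(L-i)h\bigr)=|P|+E_0 .
\]
This contradicts Lemma~\ref{lem:complete}.
\end{proof}

\begin{corollary}\label{cor:griesmer}
Fix $k,L,t,\eta$ as in Theorem~\ref{thm:longer}, and let $q$ be a sufficiently large prime power.
Let $C$ be a $q$-ary linear $[n,k,d]$ code that attains the classical Griesmer bound, with
\[
(t-1+\eta)q\le d\le tq .
\]
Then $C$ is optimal for list size $L$.
Its largest list-decoding radius is
\[
\ceil{\frac{Ln}{L+1}-\frac{L(n-d)}2}-1 .
\]
\end{corollary}

\begin{proof}
For $q\ge t$, equality in the Griesmer bound gives $n-d=k+t-2$.
By Lemma~\ref{lem:johnson}, the code $C$ is list-decodable whenever $E>\lambda(n-d)$.
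By Theorem~\ref{thm:longer}, this condition is necessary for every code of length $n$ and size $q^k$.
\end{proof}

Corollary~\ref{cor:griesmer} applies to two-dimensional Griesmer codes for every $t$.
It also applies to the $[tq+t+1,3,tq]$ codes of Denniston's maximal arcs \cite{Denniston1969}.
These exist when $q$ and $t+1<q$ are powers of $2$.

\begin{remark}
The condition $n\ge(t-1+\eta)q$ in Theorem~\ref{thm:longer} cannot be weakened to $n>(t-1)q$.
The $[q+3,2,q+1]$ codes of Liu and Qin \cite{LiuQin2026} are list-decodable with $L=2$ and $E=6$.
The conclusion of the theorem for $t=2$ would be $E>6$.
\end{remark}

We finish by comparing Corollary~\ref{cor:closed} with random codes.
The next proposition is the standard deletion argument; compare \cite[Proposition~1.4]{AGL2024a}.

\begin{proposition}\label{prop:random}
If $1\le E\le A$, then
\[
M_q(n,\tau,L)\ge\frac12\left(\frac{qE}{3\lambda n}\right)^{E/L}.
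\]
\end{proposition}

\begin{proof}
Put $p=(3\lambda n/(qE))^E$.
We may assume $p<1$.
Call $L+1$ words bad if some word $y$ agrees with each of them in at least $A$ positions.
In that case, let $\mu_i$ of the words agree with $y$ at coordinate $i$.
If $\mu_i\ge1$, record the $\mu_i-1$ equalities between the first of these words and the others.
At least $(L+1)A-n=E$ equalities are recorded.
For independent uniform words, any fixed set of $E$ equalities of this form holds with probability $q^{-E}$.
Hence $L+1$ such words are bad with probability at most $\binom{\lambda n}{E}q^{-E}\le p$.

Choose $N=\lceil p^{-1/L}\rceil$ independent uniform words.
The expected number of bad subfamilies is at most
\[
\binom N{L+1}p\le\frac{N(N-1)^Lp}{2}\le\frac N2 .
\]
Delete one word from each bad subfamily.
For some choice, this leaves a list-decodable family with at least $N/2$ members.
If it has more than $L$ members, they are distinct by Lemma~\ref{lem:complete}(ii).
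Otherwise replace it by any $L$ distinct words, which exist because $n\ge LA\ge L$.
\end{proof}

\begin{corollary}\label{cor:between}
Fix $L\ge2$ and $0\le a<1$.
Suppose that $q\to\infty$, $E\to\infty$, $E\le A$, and $\log_q(n/E)\to a$.
Then
\[
\frac{1-a}{L}-o(1)\le\frac{\log_qM_q(n,\tau,L)}{E}\le\frac1{G_L(a)}+o(1).
\]
The ratio of the lower constant to the upper constant is
\[
1-\frac{a(1-a^L)}{(1-a)L}.
\]
\end{corollary}

\begin{proof}
Since $n/(L+1)\le A\le n$, we have $\log_q(A/E)\to a$.
The two inequalities follow from Proposition~\ref{prop:random} and Corollary~\ref{cor:closed}.
The ratio follows from $(1-a)G_L(a)=\sum_{j=1}^L(1-a^j)$.
\end{proof}

\begin{remark}
Some restriction on $L$ is necessary in Theorem~\ref{thm:mds}.
Fix $k\ge10$, and let $n=q$ be large.
Condition \eqref{eq:long} holds for $L\le c_k\ln q/\ln\ln q$, where $c_k>0$ is a constant.
Now take $L=\lceil3\log_2q\rceil$ and $\tau=\tau^*+1$.
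Then $\lambda(k-2)\le E\le\lambda(k-1)\le A$.
Proposition~\ref{prop:random} gives a $(\tau,L)$-list-decodable code of size at least $2^{(L+1)(k-2)/2-1}\ge q^k$.
So the range of $L$ is best possible up to a factor $O_k(\ln\ln q)$.
\end{remark}

\section{Conclusion}
We defined residual codes for list decoding and derived a Griesmer-type bound that needs no linearity.
For fixed dimension and list size, large $q$, and length close to $q$, the bound meets the Johnson bound exactly.
Hence Reed--Solomon codes are optimal there among all codes.
So are Griesmer codes of length $O(q)$ whose distance is not just above a multiple of $q$.
At constant rate, a single residual step gives a superpolynomial lower bound on the alphabet size near the Singleton-type bound, uniformly over $L\ge2$.

Two questions remain open.
For fixed $L\ge2$ and $0<a<1$, the two constants in Corollary~\ref{cor:between} differ, and we do not know the true value.
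We also do not know whether the uniform bound in Theorem~\ref{thm:alphabet} can be raised to $\ln q=\Omega_R(1/\eps)$ for arbitrary codes.

\begin{thebibliography}{99}

\bibitem{AGG2026}
O. Alrabiah, R. Goyal, and V. Guruswami,
Combinatorial limitations of list-decoding Reed--Solomon codes,
arXiv:2611.07607, 2026.

\bibitem{AGL2024a}
O. Alrabiah, V. Guruswami, and R. Li,
AG codes have no list-decoding friends: Approaching the generalized Singleton bound requires exponential alphabets,
in \emph{Proc. SODA}, 2024; arXiv:2308.13424.

\bibitem{AGL2024b}
O. Alrabiah, V. Guruswami, and R. Li,
Randomly punctured Reed--Solomon codes achieve list-decoding capacity over linear-sized fields,
in \emph{Proc. STOC}, 2024.

\bibitem{BDG2022}
J. Brakensiek, M. Dhar, and S. Gopi,
Improved field size bounds for higher order MDS codes,
arXiv:2212.11262.

\bibitem{BGM2023}
J. Brakensiek, S. Gopi, and V. Makam,
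Generic Reed--Solomon codes achieve list-decoding capacity,
in \emph{Proc. STOC}, 2023; arXiv:2206.05256.

\bibitem{Denniston1969}
R. H. F. Denniston,
Some maximal arcs in finite projective planes,
\emph{J. Combin. Theory} 6 (1969), 317--319.

\bibitem{Elias1957}
P. Elias,
List decoding for noisy channels,
Technical Report 335, Research Laboratory of Electronics, MIT, 1957.

\bibitem{ErdosSzekeres1935}
P. Erd\H{o}s and G. Szekeres,
A combinatorial problem in geometry,
\emph{Compositio Math.} 2 (1935), 463--470.

\bibitem{GST2024}
E. Goldberg, C. Shangguan, and I. Tamo,
Singleton-type bounds for list-decoding and list-recovery, and related results,
\emph{J. Combin. Theory Ser. A} 203 (2024).

\bibitem{Griesmer1960}
J. H. Griesmer,
A bound for error-correcting codes,
\emph{IBM J. Res. Develop.} 4 (1960), 532--542.

\bibitem{GuoZhang2023}
Z. Guo and Z. Zhang,
Randomly punctured Reed--Solomon codes achieve the list decoding capacity over polynomial-size alphabets,
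in \emph{Proc. FOCS}, 2023.

\bibitem{GuruswamiShparlinski2003}
V. Guruswami and I. Shparlinski,
Unconditional proof of tightness of Johnson bound,
in \emph{Proc. SODA}, 2003.

\bibitem{Johnson1962}
S. M. Johnson,
A new upper bound for error-correcting codes,
\emph{IRE Trans. Inform. Theory} 8 (1962), 203--207.

\bibitem{JustesenHoholdt2001}
J. Justesen and T. H{\o}holdt,
Bounds on list decoding of MDS codes,
\emph{IEEE Trans. Inform. Theory} 47 (2001), 1604--1609.

\bibitem{KongMaGe2021}
X. Kong, J. Ma, and G. Ge,
New bounds on the field size for maximally recoverable codes instantiating grid-like topologies,
arXiv:1901.06915.

\bibitem{LiuQin2026}
S. Liu and C. Qin,
A Griesmer-type bound for list-decodable linear codes,
arXiv:2607.18941, 2026.

\bibitem{RYZ2022}
N. Resch, C. Yuan, and Y. Zhang,
Zero-rate thresholds and new capacity bounds for list-decoding and list-recovery,
arXiv:2210.07754.

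\bibitem{Roth2022}
R. M. Roth,
Higher-order MDS codes,
\emph{IEEE Trans. Inform. Theory} 68 (2022), 7798--7816.

\bibitem{ShangguanTamo2023}
C. Shangguan and I. Tamo,
Generalized Singleton bound and list-decoding Reed--Solomon codes beyond the Johnson radius,
\emph{SIAM J. Comput.} 52 (2023), 684--717.

\end{thebibliography}

\end{document}
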